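\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\bfr}{\mathbf{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Approximate Equivalence between Random Stopping Times and Finite Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well a mixed stopping time can be replaced by a lottery over $N$ pure stopping times, in a given two-player stopping game with payoffs bounded by $1$ and against all strategies of the opponent.
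If the players have the same information, the worst-case error is of order $1/N$.
If the opponent may know more, and the payoff for stopping first is one of $d$ processes that the player observes, the order is $\min\{\sqrt d/N,1/\sqrt N\}$.
For fixed $d$ this rate requires unequal probabilities: with equal probabilities the order is $\sqrt{\log N}/N$.
The same orders describe the worst-case loss from using $N$ pure stopping times in a zero-sum game, provided that $d\ge2$ in the case of equal probabilities.
\end{abstract}

\newpage

\section{Introduction}

In a stopping game each player chooses a time to stop, and the payoff is determined by who stops first and when.
Good strategies in such games are often random.
A player may randomize to avoid stopping together with the opponent (Touzi and Vieille, 2002; Laraki and Solan, 2005), or because the players hold different information (Gr\"un, 2013; De Angelis, Merkulov, and Palczewski, 2022).

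Shmaya and Solan (2014) proved that the various ways to randomize in continuous time amount to the same thing; see Solan, Tsirelson, and Vieille (2012) for discrete time.
Every random stopping time is equivalent to a \emph{mixed} one, which draws a pure stopping time before play begins, and equivalent stopping times yield the same payoff against every strategy of the opponent.
The lottery that they construct ranges over a continuum of pure stopping times, and they point out that it need not be unique.

This raises the question of how many pure stopping times are needed.
Fix a game with payoffs bounded by $1$ and a random stopping time of Player~1.
We look for a lottery over $N$ pure stopping times that yields nearly the same payoff against every strategy of Player~2.

We show that the answer depends on who knows the process $X$ that is paid when Player~1 stops first.
Say that the game has \emph{$d$ scenarios} if $X$ is one of $d$ processes that Player~1 observes, though he need not know which.
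Thus one scenario means that he observes $X$, and a hidden parameter with $d$ values gives $d$ scenarios.
The table lists the worst-case error for $N\ge2$.
Each entry is both an upper and a lower bound, up to constant factors.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\small
\begin{tabular}{l|c|c}
 & arbitrary weights & equal weights\\ \hline
common information & $1/N$ & $1/N$\\
any opponent, $d$ scenarios & $\min\{\sqrt d/N,\,1/\sqrt N\}$ & $\sqrt{\log N}/N$ \ ($d$ fixed)\\
any opponent, any $X$ & $1/\sqrt N$ & $1/\sqrt N$
\end{tabular}
\end{center}
Here ``any opponent'' includes one who knows the whole future.
The constants are absolute, except in the entry for fixed $d$, whose exact dependence on $d$ we do not determine.
No regularity of the paths of the payoff processes is assumed.

The main result is the middle row.
For fixed $d$, an opponent who knows the future costs only a constant factor, but only if Player~1 uses unequal weights.
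One probability vector, which depends on $N$ alone, attains the bound $\sqrt d/N$ for every $d$ and every game with $d$ scenarios.
The table also gives the worst-case loss from using $N$ pure stopping times in a zero-sum game, where the logarithmic entry is proved for $d\ge2$.

Strategies with small support have been studied mostly in finite games.
Alth\"ofer (1994) and Lipton and Young (1994) used sampling to obtain an error of order $\sqrt{(\log m)/N}$ against $m$ pure strategies, and Lipton, Markakis, and Mehta (2003) applied this to equilibria.
Koller and Megiddo (1996) bounded the support in terms of the size of the game tree.
These bounds are infinite in our setting.
Sampling does give $1/\sqrt N$ in stopping games, and hence supports of size $O(\ep^{-2})$ for an error $\ep$.
The first two rows of the table reduce this to $O(\ep^{-1})$ when $d$ is fixed.
The closest result we know for stopping games is that of Laraki and Solan (2005).
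In zero-sum games with common information and right-continuous payoffs, they find $\ep$-optimal strategies that randomize only over a short delay of one pure stopping time.

The middle row is related to online vector balancing, in which vectors arrive one at a time and must be signed so that all partial sums are small.
Kulkarni, Reis, and Rothvoss (2024) proved that for $n$ vectors the optimal bound is of order $\sqrt{\log n}$, already in the plane; see also Aden-Ali (2026).
Our upper bound for equal weights follows from their theorem by repeated halving, a standard device (Lov\'asz, Spencer, and Vesztergombi, 1986; see Dwivedi and Mackey, 2024, for an online use).
Our lower bound for equal weights adapts the idea of guessing the moves of Spencer's (1977) adaptive adversary, which appears in their paper and in Bansal, Jiang, Singla, and Sinha (2020).
To remove the logarithm we use a walk of Smirnov and Vershynin (2026), which stays in a cube at the price of leaving a fraction of the vectors unsigned; see Liu, Sah, and Sawhney (2022) for a Gaussian predecessor.
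What we add is a cascade of such walks that leaves few vectors unsigned on all scales together, and a way to realize its output with weights that are fixed in advance.

Section~\ref{section:definitions} contains the definitions and the sampling bound.
Section~\ref{section:common} treats common information, and Section~\ref{section:informed} treats an informed opponent.
The lower bounds are proved in Section~\ref{section:lower}.
In Section~\ref{section:optimal} we turn to optimal strategies and equilibria.

\section{Stopping Games and Finite Mixtures}
\label{section:definitions}

We work on a probability space $(\Omega,\calF,P)$ with time interval $[0,T]$.
Processes are jointly measurable.
Filtrations are right continuous and contain the null sets, but they need not generate $\calF$.
The filtration of Player~1 is $(\calF_t)$, and notions such as stopping time refer to it unless we say otherwise.
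The letters $C$ and $c$ denote positive absolute constants, which may change from one occurrence to the next.

\subsection{On Random Stopping Times}

A \emph{pure stopping time} is a stopping time with values in $[0,T]$.
A \emph{mixed stopping time} is a measurable function $\mu:\Omega\times[0,1]\to[0,T]$ such that $\mu(\cdot,r)$ is a pure stopping time for almost every $r$.
A \emph{randomized stopping time} is an adapted, nondecreasing, right-continuous, $[0,1]$-valued process $\rho$ with $\rho_T=1$.
We set $\rho_{0-}=0$.

We recall the correspondence of Shmaya and Solan (2014).
A mixed stopping time $\mu$ is equivalent to the randomized stopping time for which $\rho_t(\omega)$ is the Lebesgue measure of $\{r\colon\mu(\omega,r)\le t\}$.
Conversely, the \emph{quantiles}
\[\sigma_r:=\min\{t\colon\rho_t\ge r\},\qquad r\in[0,1],\]
are pure stopping times, are nondecreasing in $r$, and form a mixed stopping time equivalent to $\rho$.
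Since $\sigma_r\le t$ if and only if $r\le\rho_t$, every bounded process $V$ satisfies
\begin{equation}\label{eq:quantile}
\int_{[0,t]}V_s\,\rmd\rho_s=\int_0^{\rho_t}V_{\sigma_r}\,\rmd r.
\end{equation}
We therefore describe all strategies of Player~1 by randomized stopping times.

\begin{definition}
A \emph{mixture of size $N$} is a randomized stopping time
\[\rho'_t=\sum_{k=1}^Nw_k\one_{\{\theta_k\le t\}},\]
where $\theta_1,\dots,\theta_N$ are pure stopping times, not necessarily distinct, and the \emph{weights} $w=(w_1,\dots,w_N)$ form a probability vector that does not depend on $\omega$.
The mixture is \emph{uniform} if all the weights equal $1/N$.
\end{definition}

\subsection{On Stopping Games}

\begin{definition}
A \emph{stopping game} is given by the filtration $(\calF_t)$ of Player~1, a filtration $(\calH_t)$ of Player~2, and three $[-1,1]$-valued processes $X$, $Y$, and $Z$.
If Player~1 chooses time $t$ and Player~2 chooses time $s$, the payoff is
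\[R(t,s):=X_t\one_{\{t<s\}}+Y_s\one_{\{t>s\}}+Z_s\one_{\{t=s\}}.\]
The game has \emph{common information} if $\calH_t=\calF_t$ for every $t$.
It has \emph{$d$ scenarios} $X^1,\dots,X^d$ if these are $[-1,1]$-valued, $(\calF_t)$-progressively measurable processes, and $X=X^\kappa$ for some $\calF$-measurable $\kappa:\Omega\to\{1,\dots,d\}$.
\end{definition}

The definition of scenarios does not restrict $Y$, $Z$, or $(\calH_t)$.
When Player~1 uses $\rho$ and Player~2 uses a pure $(\calH_t)$-stopping time $\tau$, the expected payoff is
\[\gamma(\rho,\tau):=\E[g_\rho(\tau)],\qquad\text{where}\quad g_\rho(s):=\int_{[0,T]}R(t,s)\,\rmd\rho_t.\]

\begin{definition}
The \emph{error} of replacing $\rho$ by $\rho'$ in a given game is
\[\Delta(\rho,\rho'):=\sup_\tau|\gamma(\rho',\tau)-\gamma(\rho,\tau)|,\]
where $\tau$ ranges over the pure stopping times of Player~2.
\end{definition}

By averaging, the supremum is unchanged if Player~2 may use mixed stopping times.

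\begin{remark}
The approximating mixture must be allowed to depend on the game.
Suppose that $\rho$ is continuous with $\rho_0=0$, and let $\rho'$ be a mixture of $\theta_1,\dots,\theta_N$.
If $X=Z$ is the indicator of the union of their graphs, then $\gamma(\rho,T)=0$ and $\gamma(\rho',T)=1$.
\end{remark}

\subsection{On Discrepancy}

For a process $V$ with values in $[-1,1]^m$ define the \emph{discrepancy}
\[Q_V(\rho,\rho'):=\E\left[\sup_{t\in[0,T]}\Big\|\int_{[0,t]}V\,\rmd(\rho'-\rho)\Big\|_\infty\right].\]
The supremum is measurable by right continuity, and $Q_V$ satisfies the triangle inequality.
When $\rho$, $\rho'$, and $X$ are understood, we write
\[M_t:=\rho'_t-\rho_t,\qquad D_t:=\int_{[0,t]}X\,\rmd(\rho'-\rho),\]
with $M_{0-}=D_{0-}=0$.

\begin{lemma}\label{le:compare}
In every game, $\Delta(\rho,\rho')\le4Q_V(\rho,\rho')$ for $V=(1,X)$.
In a game with scenarios $X^1,\dots,X^d$ the same holds for $V=(1,X^1,\dots,X^d)$.
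\end{lemma}

\begin{proof}
For every $s$,
\[g_{\rho'}(s)-g_\rho(s)=D_{s-}+Z_s(M_s-M_{s-})-Y_sM_s.\]
The absolute value of this expression is at most $\sup_t|D_t|+3\sup_t|M_t|$.
\end{proof}

\begin{lemma}\label{le:sample}
For every randomized stopping time $\rho$, every $[-1,1]^m$-valued process $V$, and every $n$, there is a uniform mixture $\rho'$ of pure stopping times $\zeta_1\le\dots\le\zeta_n$ with $Q_V(\rho,\rho')\le4m/\sqrt n$.
\end{lemma}

\begin{proof}
Draw $r_i$ uniformly from $I_i:=(\frac{i-1}n,\frac in]$, independently of each other and of $\omega$, and set $\zeta_i:=\sigma_{r_i}$.
Fix $\omega$ and a coordinate $U$ of $V$.
By~\eqref{eq:quantile}, the integral $\int_{[0,t]}U\,\rmd(\rho'-\rho)$ is within $2/n$ of
\[\frac1n\sum_{i\le n\rho_t}\Big(U_{\sigma_{r_i}}-n\int_{I_i}U_{\sigma_r}\,\rmd r\Big).\]
The summands are independent and centered, with variance at most $1$.
By Doob's inequality, the supremum over $t$ of the absolute value of the integral has mean at most $2/\sqrt n+2/n\le4/\sqrt n$.
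Sum over the coordinates and integrate over $\omega$.
Some realization of $(r_1,\dots,r_n)$ does at least as well as the mean.
\end{proof}

The two lemmas give the upper bounds in the last row of the table.

\begin{corollary}\label{co:sample}
In every game, for every randomized stopping time $\rho$ and every $N$, there is a uniform mixture $\rho'$ of size $N$ with $\Delta(\rho,\rho')\le32/\sqrt N$.
\end{corollary}

\section{Approximate Equivalence under Common Information}
\label{section:common}

An opponent who has the same information as Player~1 cannot profit from errors that form a martingale.
It is then enough to control the conditional means of the errors, and this can be done greedily.

\begin{theorem}\label{th:common}
In a game with common information, for every randomized stopping time $\rho$ and every $N$, there is a uniform mixture $\rho'$ of size $N$ with $\Delta(\rho,\rho')\le9/N$.
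\end{theorem}

\begin{proof}
Set $I_k:=(\frac{k-1}N,\frac kN]$ and $\calG_k:=\calF_{\sigma_{k/N}}$.
For $r\in I_k$ let
\[e_k(r):=X_{\sigma_r}-N\int_{I_k}X_{\sigma_u}\,\rmd u,\qquad f_k(r):=\E[e_k(r)\mid\calG_{k-1}].\]
Both are bounded by $2$ in absolute value.
For every $A\in\calG_{k-1}$ we have $\int_{I_k}\E[f_k(r)\one_A]\,\rmd r=0$.
Taking $A=\{\esssup_rf_k(r)<0\}$ shows that this event is null.
The essential supremum is the supremum of a countable subfamily.
Hence there is a $\calG_{k-1}$-measurable $r_k^+$ with countably many values in $I_k$ such that $f_k(r_k^+)\ge-1/N$ a.s.
Likewise there is $r_k^-$ with $f_k(r_k^-)\le1/N$ a.s.

Set $S_0:=0$ and $S_k:=S_{k-1}+f_k(r_k)$, where $r_k:=r_k^+$ if $S_{k-1}\le0$ and $r_k:=r_k^-$ otherwise.
Then $|S_k|\le\max\{2,|S_{k-1}|+1/N\}$, so that $|S_k|\le3$ for every $k\le N$.
Because $r_k$ takes countably many values and $\calG_{k-1}\subseteq\calF_{\sigma_r}$ for $r\in I_k$, the time $\theta_k:=\sigma_{r_k}$ is a pure stopping time.
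Let $\rho'$ be the uniform mixture of $\theta_1,\dots,\theta_N$.

Fix a pure stopping time $\tau$, and let $\nu$ be the number of $k\in\{1,\dots,N\}$ with $\sigma_{k/N}<\tau$.
We have
\[N\big(g_{\rho'}(\tau)-g_\rho(\tau)\big)=\sum_{k=1}^N\Big(R(\theta_k,\tau)-N\int_{I_k}R(\sigma_r,\tau)\,\rmd r\Big).\]
For $k\le\nu$ the $k$-th term equals $e_k(r_k)$.
For $k=\nu+1$ it differs from $e_k(r_k)$ by at most $4$.
For $k>\nu+1$ and $r\in I_k$ we have $\sigma_r\ge\tau$, and as $r$ increases $R(\sigma_r,\tau)$ changes at most once, from $Z_\tau$ to $Y_\tau$.
These terms therefore contribute at most $2$ in absolute value.
Finally, $\{k\le\nu+1\}\in\calG_{k-1}$, and so
\[\Big|\E\sum_{k=1}^Ne_k(r_k)\one_{\{k\le\nu+1\}}\Big|=\big|\E[S_{\min\{\nu+1,N\}}]\big|\le3.\]
Altogether $N|\gamma(\rho',\tau)-\gamma(\rho,\tau)|\le9$.
\end{proof}

\section{Approximate Equivalence against an Informed Opponent}
\label{section:informed}

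An opponent who knows $\omega$ can stop when the accumulated error is largest, so we now need bounds on the discrepancy itself.
We first reduce the problem to a discrete one.
Throughout this section $m:=d+1$.

\subsection{On Online Rules}

An \emph{input} is a sequence $v_1,\dots,v_n\in\{1\}\times[-1,1]^d$.
For $a\in\bfr^n$ set
\[\err(a):=\max_{k\le n}\Big\|\sum_{i\le k}\Big(a_i-\frac1n\Big)v_i\Big\|_\infty.\]
The first coordinate shows that $|1-\sum_ia_i|\le\err(a)$.
Consequently,
\begin{equation}\label{eq:trim}
\sum_i|a'_i-a_i|=\Big|1-\sum_ia_i\Big|\quad\Longrightarrow\quad\err(a')\le2\err(a).
\end{equation}

Think of the coordinates of a probability vector $w$ as the values of $N$ coins.
An \emph{online rule with weights $w$} gives each coin to one of the indices $1,\dots,n$.
The set of coins given to $i$ must be a measurable function of $v_1,\dots,v_i$ and of a random seed.
The error of the rule is $\err(a')$, where $a'_i$ is the total value given to $i$.

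\begin{lemma}\label{le:transfer}
Let $\beta>0$.
Suppose that for arbitrarily large $n$ there is an online rule with weights $w$ whose expected error on every input is at most $\beta$.
Then for every $\rho$ and all scenarios $X^1,\dots,X^d$ there is a mixture $\rho'$ with weights $w$ such that $\Delta(\rho,\rho')\le8\beta$ in every game with these scenarios.
\end{lemma}

\begin{proof}
Let $V=(1,X^1,\dots,X^d)$.
Choose $n$ as in the hypothesis with $4m/\sqrt n\le\beta$.
Lemma~\ref{le:sample} gives a uniform mixture $\bar\rho$ of $\zeta_1\le\dots\le\zeta_n$ with $Q_V(\rho,\bar\rho)\le\beta$.
Apply the rule to the input $v_i:=V_{\zeta_i}(\omega)$.
By Fubini's Theorem we can fix the seed so that the mean of the error over $\omega$ is at most $\beta$.

Let $\iota(k)$ be the index that receives coin $k$, and set $\theta_k:=\zeta_{\iota(k)}$.
Because $V$ is progressively measurable, $v_1,\dots,v_i$ are $\calF_{\zeta_i}$-measurable.
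Hence
\[\{\theta_k\le t\}=\bigcup_i\big(\{\iota(k)=i\}\cap\{\zeta_i\le t\}\big)\in\calF_t.\]
Let $\rho'$ be the mixture of the $\theta_k$ with weights $w$.
For every $t$ the set $\{i\colon\zeta_i\le t\}$ is an initial segment, and therefore $Q_V(\bar\rho,\rho')\le\beta$.
Now apply the triangle inequality and Lemma~\ref{le:compare}.
\end{proof}

\subsection{On Unequal Weights}

The first lemma is essentially due to Smirnov and Vershynin (2026).
We prove the form that we need.
Set $K:=2\pi\sqrt m$.

\begin{lemma}\label{le:walk}
There is a randomized procedure that reads vectors $v_1,v_2,\ldots\in[-1,1]^m$ and chooses $e_i\in\{-1,0,1\}$ upon reading $v_i$, such that for every fixed sequence of vectors and every $k$,
\[\Big\|\sum_{i\le k}e_iv_i\Big\|_\infty\le2K\ \text{a.s.},\qquad\Pr(e_k=1)=\Pr(e_k=-1),\qquad\Pr(e_k=0)\le\tfrac14.\]
\end{lemma}

\begin{proof}
Let $\phi(x):=K^{-1/2}\cos(\pi x/2K)$ for $|x|\le K$ and $\phi(x):=0$ otherwise.
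Set $\psi(z):=\prod_{j=1}^m\phi(z_j)$.
Then $f:=\psi^2$ is a probability density on $[-K,K]^m$.

Draw an initial state according to $f$.
On reading $v$ in state $z$, draw a fair sign $e$.
With probability $\min\{1,f(z+ev)/f(z)\}$, output $e$ and move to $z+ev$.
Otherwise output $0$ and stay at $z$.
This Metropolis step is reversible with respect to $f$, so the state always has density $f$.
In particular it stays in the cube, which gives the first claim.

Each of the outputs $1$ and $-1$ has probability $\frac12\int\min\{f(z),f(z+v)\}\,\rmd z$.
By the Cauchy--Schwarz inequality, and because $\psi$ is Lipschitz, the output $0$ has probability
\[\tfrac12\|f(\cdot+v)-f\|_1\le\|\psi(\cdot+v)-\psi\|_2\le\|v\cdot\nabla\psi\|_2=\frac{\pi\|v\|_2}{2K}\le\frac14.\]
The equality uses $\int\phi\phi'=0$ and $\int(\phi')^2=\pi^2/4K^2$.
\end{proof}

We call this procedure a \emph{walk}, and say that it \emph{rejects} a vector when it outputs $0$.
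The signs will be used to double or to cancel weights.
The difficulty lies with the rejected vectors.
Keeping all of them leaves too many indices with positive weight, while resubmitting them until all are signed costs a logarithm.
We keep a limited number and resubmit the rest.

In the next two lemmas $L=2^p$ is a power of two and $u_j:=2^{-j}/L$.
Call a sequence $a_1,\dots,a_n$ \emph{admissible} if its terms belong to $\{0,u_0,\dots,u_p\}$ and, for every $j\ge1$, at most $L2^{-j}$ of them equal $u_j$.

\begin{lemma}\label{le:cascade}
Let $n=L2^J$ with $J\ge1$.
There is a randomized procedure that chooses $a_i$ upon reading $v_i$, always produces an admissible sequence, and satisfies $\E[\err(a)]\le12K/L$ on every input.
\end{lemma}

\begin{proof}
Take independent walks $W_{j,\ell}$ for $1\le j\le J$ and $\ell\ge1$.
An index at \emph{level} $j$ has weight $u_j$.
Each index $i$ starts at level $J$, with weight $1/n$, and is processed completely before the next vector is read.
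On reaching a level $j\ge1$ it is submitted to $W_{j,1}$.
When $i$ is submitted to $W_{j,\ell}$, this walk reads $v_i$, and we proceed as follows.
\begin{itemize}
\item If the output is $1$, the index moves to level $j-1$.
\item If the output is $-1$, we set $a_i:=0$.
\item If $i$ is among the first $\lfloor L2^{-j-\ell}\rfloor$ indices that $W_{j,\ell}$ rejects, we set $a_i:=u_j$.
\item Any other rejected index is submitted to $W_{j,\ell+1}$.
\end{itemize}
An index that reaches level $0$ receives $a_i:=u_0$.
An index that is rejected infinitely often receives $a_i:=0$; by~\eqref{eq:used} below this has probability zero.
The number of terms equal to $u_j$, $j\ge1$, is at most $\sum_{\ell\ge1}\lfloor L2^{-j-\ell}\rfloor$.
This sum is at most $L2^{-j}$ and vanishes for $j\ge p$, so the sequence is admissible.

Fix the input.
The list of indices submitted to $W_{j,\ell}$ is determined by the walks of levels above $j$ and by $W_{j,1},\dots,W_{j,\ell-1}$.
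It is independent of the randomness of $W_{j,\ell}$, so Lemma~\ref{le:walk} applies conditionally on this list.

Let $n_j$ be the number of indices that reach level $j$.
Each of them receives at most one nonzero sign at this level, and the two signs occur equally often in expectation.
Thus $\E[n_{j-1}]\le\E[n_j]/2$, and $\E[n_j]\le L2^j$.
The expected number of indices that $W_{j,\ell}$ rejects is therefore at most $L2^j4^{-\ell}$.
The walk $W_{j,\ell+1}$ is used only if this number exceeds $L2^{-j-\ell}$.
By Markov's inequality this has probability at most $2^{2j-\ell}$.
Hence the number $U_j$ of walks of level $j$ that are ever used satisfies
\begin{equation}\label{eq:used}
\E[U_j]\le1+\sum_{\ell\ge1}\min\{1,2^{2j-\ell}\}=2j+2.
\end{equation}
Note that this bound does not depend on $L$.

An output $e$ at level $j$ changes the weight of the index by $eu_j$.
Each walk of level $j$ that is used therefore contributes at most $2Ku_j$ to $\err(a)$.
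We conclude that
\[\E[\err(a)]\le\frac{2K}L\sum_{j\ge1}(2j+2)2^{-j}=\frac{12K}L.\qedhere\]
\end{proof}

The numbers $a_i$ depend on the input, whereas the weights of a mixture are fixed before play begins.
The next lemma bridges this gap.

\begin{lemma}\label{le:coins}
There is a collection of at most $3L$ coins, of total value $1$, with the following property.
As an admissible sequence $a_1,\dots,a_n$ is revealed term by term, the coins can be handed out so that index $i$ receives a value $a'_i$ upon its arrival, all coins are used, and
\[\sum_i|a'_i-a_i|=\Big|1-\sum_ia_i\Big|.\]
\end{lemma}

\begin{proof}
Take $L2^{-j}$ coins of value $u_j$ for each $j=1,\dots,p$.
Their total value is $\sum_{j=1}^p4^{-j}$, which is a multiple of $u_p$ and is less than $1$.
Complete it to $1$ with at most $L$ coins of value $u_0$ and at most one more coin of each value $u_1,\dots,u_p$.
There are at most $2L+p\le3L$ coins.

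To pay a request $a_i=u_j$, hand out the remaining coins of value at most $u_j$, in decreasing order, until the amount $u_j$ is reached.
We never overpay, because the outstanding amount is always a multiple of the value of the next coin.
The payment fails only if the remaining coins of value at most $u_j$ are worth less than $u_j$ in total.

We claim that at the first failure no coin of value greater than $u_j$ remains.
Otherwise let $u_k$ be the least value of such a coin.
Call a coin or a request \emph{small} if its value is less than $u_k$.
Since a coin of value $u_k$ is still available, small coins have been spent only on small requests.
By admissibility, the small requests, including the present one, add up to no more than the initial value of the small coins.
So the remaining small coins are worth at least $u_j$.
By the choice of $u_k$, each of them has value at most $u_j$.
The payment therefore succeeds, a contradiction.

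Thus a failed payment uses up all remaining coins, and in this case $a'_i\le a_i$ for every $i$.
If no payment fails, give the leftover coins to index $n$; then $a'_i\ge a_i$ for every $i$.
In both cases $\sum_ia'_i=1$, and the identity follows.
\end{proof}

\begin{theorem}\label{th:main}
For every $N$ there is a probability vector $w\in\bfr^N$ with the following property.
For every $d$, all scenarios $X^1,\dots,X^d$, and every randomized stopping time $\rho$, there is a mixture $\rho'$ with weights $w$ such that
\[\Delta(\rho,\rho')\le\frac{C\sqrt d}N\]
in every game with these scenarios.
\end{theorem}

\begin{proof}
Since $\Delta\le2$, we may assume that $N\ge3$.
Let $L$ be the largest power of two with $3L\le N$, so that $L>N/6$.
Let $w$ list the values of the coins in Lemma~\ref{le:coins}, followed by zeros.
Use these coins to pay the sequence produced in Lemma~\ref{le:cascade}.
For every $n=L2^J$ this is an online rule, and by~\eqref{eq:trim} its expected error is at most $24K/L\le288\pi\sqrt{d+1}/N$.
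The result follows from Lemma~\ref{le:transfer}.
\end{proof}

\subsection{On Equal Weights}

We use the following result of Kulkarni, Reis, and Rothvoss (2024, Theorem~1).
There is a randomized procedure that reads vectors of Euclidean norm at most $1$ in $\bfr^m$ and gives each a sign in $\{-1,1\}$ upon its arrival, such that for every fixed sequence of vectors, every signed partial sum $S$, and every unit vector $y$,
\begin{equation}\label{eq:krr}
\E\big[\exp(\langle S,y\rangle^2/100)\big]\le2.
\end{equation}

\begin{theorem}\label{th:equal}
In a game with $d$ scenarios, for every randomized stopping time $\rho$ and every $N$, there is a uniform mixture $\rho'$ of size $N$ with
\[\Delta(\rho,\rho')\le\frac{C\sqrt{d\log2N}}N.\]
\end{theorem}

\begin{proof}
By Corollary~\ref{co:sample} we may assume that $d\le N$.
By Lemma~\ref{le:transfer} it suffices to construct an online rule for $n=N2^J$.
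Rounding the coordinates of the input to multiples of $1/N$ changes the error of any rule by at most $2/N$.
We may thus assume that there are finitely many inputs, which settles measurability.

An index at level $j$ now has weight $2^{-j}/N$, and all indices start at level $J$.
At each level $j\ge1$ an independent copy of the above procedure signs the vectors $v_i/\sqrt m$.
An index with sign $1$ moves to level $j-1$, and an index with sign $-1$ receives $a_i:=0$.
An index that reaches level $0$ receives $a_i:=1/N$.

Condition on the list of the $n_j$ indices that reach level $j$.
By~\eqref{eq:krr} and Jensen's inequality, the largest $\ell_\infty$-norm of a signed partial sum of their vectors $v_i$ has mean at most
\[10\sqrt{m\log(2m(n_j+1))}.\]
Applied to the first coordinate, \eqref{eq:krr} also bounds the mean of the sum of their signs by $10\sqrt m$.
Hence $\E[n_{j-1}]\le(\E[n_j]+10\sqrt m)/2$, and by induction $\E[n_j]\le N2^j+10\sqrt m$.
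Using concavity and $m\le2N$ we obtain
\[\E[\err(a)]\le\sum_{j\ge1}\frac{2^{-j}}N\,C\sqrt{m(j+\log2N)}\le\frac{C\sqrt{d\log2N}}N.\]
Give one coin of value $1/N$ to each index with $a_i>0$ as long as coins remain, and give any leftover coins to index $n$.
By~\eqref{eq:trim} this at most doubles the error.
\end{proof}

\section{Lower Bounds}
\label{section:lower}

We first show that an informed opponent can detect any discrepancy.
Given $X$ and $\rho$, set
\[Q^\circ(\rho'):=\E\Big[\sup_{0<t<T}\max\{|M_t|,|D_t|\}\Big].\]
In the next lemma we enlarge the probability space by two independent coin tosses that Player~1 never observes, so his strategies do not change.

\begin{lemma}\label{le:test}
Suppose that $X$ has $d$ scenarios and that $\rho_{T-}\le\frac12$.
\begin{enumerate}
\item There is a game with $d$ scenarios in which $\Delta(\rho,\rho')\ge Q^\circ(\rho')/18$ for every $\rho'$.
\item There is a game with $2d$ scenarios in which $\gamma(\rho,\tau)=\gamma(\rho',0)=0$ for all $\tau$ and $\rho'$, and $\inf_\tau\gamma(\rho',\tau)\le-Q^\circ(\rho')/18$ for every $\rho'$.
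\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta$ be uniform on $\{0,1\}$.
Let $\xi:=1$ for the first claim, and let $\xi$ be uniform on $\{-1,1\}$ for the second.
Player~2 knows $(\omega,\xi,\eta)$ at time $0$.
Set $B_s:=\int_{[0,s]}X\,\rmd\rho$, so that $|B_s|\le\frac12$ for $s<T$.
The payoff processes are $\tilde X:=\xi X/3$ and
\[\tilde Y_s:=\frac{\xi(\eta-B_s)}{3(1-\rho_s)},\qquad\tilde Z_s:=\tilde X_s\qquad(0<s<T),\]
with $\tilde Y_0=\tilde Z_0:=\xi\eta/3$ and $\tilde Y_T=\tilde Z_T:=\tilde Y_{T-}$.
They are bounded by $1$.

In this game $g_\rho(s)=\xi\eta/3$ for every $s\in[0,T]$.
For $s<T$ we have $g_{\rho'}(s)=\xi(\eta+h_\eta(s))/3$, where $h_\eta(0):=0$ and
\[h_\eta(s):=D_s-\frac{\eta-B_s}{1-\rho_s}M_s\qquad(0<s<T).\]
On $(0,T)$ we have $M=(1-\rho)(h_0-h_1)$ and $D=h_0-B(h_0-h_1)$.
Thus $|M|$ and $|D|$ are at most $\frac32(|h_0|+|h_1|)$.
Write $\osc h:=\sup_{[0,T)}h-\inf_{[0,T)}h$.
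Since $h_\eta(0)=0$,
\[Q^\circ(\rho')\le\tfrac32\E[\osc h_0+\osc h_1]=3\E[\osc h_\eta].\]
The function $h_\eta$ is right continuous on $(0,T)$.
Player~2 can therefore come arbitrarily close to its supremum, or to its infimum, with a measurable choice of a rational time.

In the first game this gives $2\Delta(\rho,\rho')\ge\E[\osc h_\eta]/3$.
In the second game $\E[\xi\eta]=0$, which gives the two equalities.
Moreover $\xi$ is independent of $h_\eta$, so
\[\inf_\tau\gamma(\rho',\tau)\le\tfrac13\E\Big[\inf_{s<T}\xi h_\eta(s)\Big]=-\tfrac16\E[\osc h_\eta].\qedhere\]
\end{proof}

In the two examples that follow, $\rho_t:=t/2T$ for $t<T$.

\begin{lemma}\label{le:lower-d}
For all $d$ and $N$ there are a filtered probability space and a process $X$ with $d$ scenarios such that every mixture $\rho'$ of size $N$ satisfies $Q^\circ(\rho')\ge c\sqrt{\min\{d,N\}}/N$.
\end{lemma}

\begin{proof}
We use a standard embedding of $\ell_2$ into $\ell_1$ (see Schechtman, 1981).
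There is $c_1>0$ such that whenever $1\le b\le\max\{1,c_1d\}$, some $d\times b$ matrix $A$ with entries $\pm1$ satisfies
\begin{equation}\label{eq:embed}
\frac1d\|Az\|_1\ge\frac14\|z\|_2\qquad\forall z\in\bfr^b.
\end{equation}
Here is the argument.
The case $b=1$ is trivial.
Otherwise choose the entries independently at random.
For a unit vector $z$, the $d$ variables $|(Az)_j|$ are independent and uniformly subgaussian, with mean in $[1/\sqrt3,1]$.
Their average lies in $[0.4,1.1]$ with probability at least $1-2e^{-cd}$.
If $c_1$ is small, some matrix has this property at every point of a $0.1$-net of the sphere with at most $30^b$ points.
The seminorm $\|Az\|_1/d$ is then at most $1.1/0.9$ on the sphere, and hence at least $0.4-0.11/0.9>\frac14$ there.

Take $b:=\min\{N,\max\{1,\lfloor c_1d\rfloor\}\}$.
Divide $[0,T)$ into $\lceil2N/b\rceil$ equal blocks, and each block into $b$ equal slots, all closed on the left and open on the right.
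There are at most $3N$ slots, so each has $\rho$-mass $q\ge1/6N$.
Let $(\calF_t)$ be trivial and let $\kappa$ be uniform on $\{1,\dots,d\}$.
Set $X_t:=A_{\kappa k}$ in the $k$-th slot of each block, and $X_T:=0$.

A mixture of size $N$ consists of $N$ deterministic times, and some block contains at most $b/2$ of them.
Let $z_k$ be the mass that $\rho'-\rho$ gives to the $k$-th slot of this block.
At least $b/2$ coordinates of $z$ equal $-q$.
The increment of $D$ over the block is $(Az)_\kappa$.
By~\eqref{eq:embed},
\[Q^\circ(\rho')\ge\tfrac12\E|(Az)_\kappa|\ge\tfrac18q\sqrt{b/2}.\qedhere\]
\end{proof}

\begin{lemma}\label{le:lower-log}
For every $N$ there are a filtered probability space and a process $X$ with one scenario such that every uniform mixture $\rho'$ of size $N$ satisfies $Q^\circ(\rho')\ge c\sqrt{\log2N}/N$.
\end{lemma}

\begin{proof}
Rescale time so that $T=N$.
For a uniform mixture of $\theta_1,\dots,\theta_N$ and for $0\le i\le N$ set
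\[y_i:=NM_{i-}=\#\{k\colon\theta_k<i\}-\frac i2,\qquad z_i:=ND_{i-}.\]
The increments $a_i:=y_i-y_{i-1}$ belong to $\mathbf Z+\frac12$.
In particular $Q^\circ(\rho')\ge1/2N$ for any $X$, so we may assume that $N\ge2^{48}$.
Set
\[H:=\Big\lfloor\sqrt{(\log_2N)/48}\Big\rfloor,\qquad b:=12H^2+1.\]

Nature will try to guess the increments.
Let $\alpha_1,\dots,\alpha_N$ be independent, with
\[P(\alpha_i=a)=2^{-|a|-3/2}\ge2^{-8a^2}\qquad\forall a\in\mathbf Z+\tfrac12,\]
and let $\Omega$ be the countable set of their values.
Let $\calF_t$ be generated by the $\alpha_i$ with $i\le t$.
For $1\le i\le N$ let $p$ be the largest multiple of $b$ below $i$, and let $x_i$ be the point of $[-1,1]$ nearest to $(\alpha_{p+1}+\dots+\alpha_{i-1})/H$.
Set $X_t:=x_i$ on $[i-1,i)$ and $X_T:=0$.
This process is adapted and right continuous.
We have $z_i-z_{i-1}=x_ia_i$, and $a_i$, $y_i$, and $z_i$ are functions of $\alpha_1,\dots,\alpha_{i-1}$.

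Call $i$ \emph{bad} if $\max\{|y_i|,|z_i|\}>H/2$.
Fix a multiple $p$ of $b$ with $p+b\le N$, and fix values of $\alpha_1,\dots,\alpha_p$ for which $p$ is not bad.
Consider the continuation defined recursively by $\alpha_i:=a_i$ for $p<i\le p+b$.
Suppose that none of $p,\dots,p+k$ is bad along it, where $k\le b$.
Then $x_i=(y_{i-1}-y_p)/H$ for $p<i\le p+k$, and therefore
\begin{equation}\label{eq:squares}
\sum_{i=p+1}^{p+k}a_i^2=(y_{p+k}-y_p)^2-2H(z_{p+k}-z_p)\le3H^2.
\end{equation}
Since $a_i^2\ge\frac14$, this forces $k<b$.
So the continuation has a first bad index $i^*\in\{p+1,\dots,p+b\}$.

By~\eqref{eq:squares} with $p+k=i^*-1$, the conditional probability that $\alpha_{p+1},\dots,\alpha_{i^*-1}$ follow this continuation is at least $2^{-24H^2}\ge N^{-1/2}$.
If they do, then $i^*$ is bad.
Applying this to successive values of $p$, we find that the probability of having no bad index is at most
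\[(1-N^{-1/2})^{\lfloor N/b\rfloor}\le\tfrac12.\]
Hence $Q^\circ(\rho')\ge H/4N$.
\end{proof}

\begin{theorem}\label{th:lower}
For all $d$ and $N$, each of the following holds for some game and some randomized stopping time $\rho$.
\begin{enumerate}
\item The game has common information and one scenario, and $\Delta(\rho,\rho')\ge1/N$ for every mixture $\rho'$ of size $N$.
\item The game has $d$ scenarios, and $\Delta(\rho,\rho')\ge c\min\{\sqrt d/N,1/\sqrt N\}$ for every mixture $\rho'$ of size $N$.
\item The game has one scenario, and $\Delta(\rho,\rho')\ge c\sqrt{\log2N}/N$ for every uniform mixture $\rho'$ of size $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim let $\Omega$ be a single point, $X=Y=0$, $Z=-1$, and $\rho_t=t/T$.
Then $\gamma(\rho,\tau)=0$ for every $\tau$.
A mixture of size $N$ gives probability at least $1/N$ to some time $s$, and $\gamma(\rho',s)\le-1/N$.
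The other claims follow from Lemmas~\ref{le:lower-d} and~\ref{le:lower-log} and the first part of Lemma~\ref{le:test}.
\end{proof}

The second claim with $d=N$ gives the lower bounds in the last row of the table.
Together with Corollary~\ref{co:sample} and Theorems~\ref{th:common}--\ref{th:equal}, this establishes all its entries.

\section{Optimal Strategies and Equilibria}
\label{section:optimal}

Suppose that the game is zero-sum and that Player~1 is the maximizer.
His \emph{loss} from being restricted to a class of strategies is
\[\sup_\rho\inf_\tau\gamma(\rho,\tau)-\sup_{\rho'}\inf_\tau\gamma(\rho',\tau),\]
where $\rho$ ranges over all randomized stopping times and $\rho'$ over the class.
To keep the loss small he need not imitate any given strategy, so one might expect better rates than before.
The next theorem shows that the rates are the same, with the possible exception of uniform mixtures in games with one scenario, where we do not determine the order.

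\begin{theorem}\label{th:loss}
Up to absolute constant factors, the supremum of the loss from being restricted to mixtures of size $N$ is $1/N$ over games with common information, $\min\{\sqrt d/N,1/\sqrt N\}$ over games with $d$ scenarios, and $1/\sqrt N$ over all games.
For uniform mixtures of size $N$ the first and last orders are unchanged.
For uniform mixtures and games with $d\ge2$ scenarios the order is $\sqrt{\log2N}/N$, up to factors that depend only on $d$.
\end{theorem}

\begin{proof}
We have $\inf_\tau\gamma(\rho',\tau)\ge\inf_\tau\gamma(\rho,\tau)-\Delta(\rho,\rho')$.
The upper bounds therefore follow from Corollary~\ref{co:sample} and Theorems~\ref{th:common}--\ref{th:equal}.

The first game in Theorem~\ref{th:lower} gives the lower bounds for common information and for $d=1$.
For $d\ge2$, apply the second part of Lemma~\ref{le:test} to the example of Lemma~\ref{le:lower-d} with $\lfloor d/2\rfloor$ scenarios.
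Taking $d=2N$ gives the bound over all games.
For the last claim, apply the same part of Lemma~\ref{le:test} to the example of Lemma~\ref{le:lower-log}.
\end{proof}

In a non-zero-sum game each player $i\in\{1,2\}$ has his own $[-1,1]$-valued payoff processes $X^{(i)}$, $Y^{(i)}$, and $Z^{(i)}$, and his own expected payoff $\gamma^i$.
A pair of independently randomized stopping times is an \emph{$\ep$-equilibrium} if no player can gain more than $\ep$ by deviating.

\begin{corollary}
Consider a two-player non-zero-sum game in which $X^{(1)}$ and $X^{(2)}$ each have $d$ scenarios with respect to $(\calF_t)$, and $Y^{(1)}$ and $Y^{(2)}$ each have $d$ scenarios with respect to $(\calH_t)$.
Let $\ep\in(0,1]$.
If the game has an $\ep$-equilibrium, then it has a $2\ep$-equilibrium in mixtures of size at most $C\sqrt d/\ep$.
Under common information the conclusion holds with $d=1$, without any assumption on scenarios.
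\end{corollary}

\begin{proof}
Let $(\rho^1,\rho^2)$ be an $\ep$-equilibrium.
Apply Theorem~\ref{th:main} to $\rho^1$ and to the $2d$ scenarios of $X^{(1)}$ and $X^{(2)}$.
We obtain a mixture $\hat\rho^1$ of the required size that changes each player's payoff by at most $\ep/3$, whatever Player~2 does.
Define $\hat\rho^2$ symmetrically.
For every deviation $\rho$ of Player~1,
\[\gamma^1(\rho,\hat\rho^2)\le\gamma^1(\rho,\rho^2)+\tfrac\ep3\le\gamma^1(\rho^1,\rho^2)+\tfrac{4\ep}3\le\gamma^1(\hat\rho^1,\hat\rho^2)+2\ep,\]
and likewise for Player~2.

Under common information, $\{\sigma<\tau\}\in\calF_\sigma$ for all pure stopping times $\sigma$ and $\tau$.
Replacing $X^{(i)}$ and $Y^{(i)}$ by their optional projections therefore changes no expected payoff, and each projection has one scenario.
\end{proof}

\end{document}
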